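# Mechanism Sparsity under Newton's Third Law: When Are Positions the Sparsest Coordinates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the latent models that fit a time series, mechanism sparsity selects one whose dependency graph has the fewest edges. Its identifiability theory assumes *sufficient variability* of the transition function, which realistic dynamics were conjectured to have. Particles interacting through pairwise forces never have it, because of translation invariance and Newton's third law. We ask what sparsity selects when such a system is observed through an unknown nonlinear map. For chains in thermal equilibrium it selects an entangled representation: Jacobi coordinates are strictly sparser than positions. Our main result is that sparsity succeeds if the interaction network stays well connected after any particle and its neighbours are removed. The sparsest model then recovers the network and the individual particles, for arbitrary masses and anharmonic forces. In equilibrium one new ambiguity remains, an orthogonal transformation of the centre of mass. We give conditions under which an action or unequal temperatures remove it.

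## 1 Introduction

Lachapelle et al. (2022) showed that latent factors can be disentangled by making the graph of their dynamics sparse. Their motivating example is a scene whose latent factors are the positions of interacting objects. Their theorem requires the Jacobians of the transition function to span all matrices supported on the true graph, and they conjecture (their Sec. 2.4.1) that realistic transitions meet this requirement. The later nonparametric theory keeps a spanning assumption of the same kind (Lachapelle et al., 2026).

Two basic laws of mechanics rule this out. Newton's third law ties the effect of $i$ on $j$ to the effect of $j$ on $i$. Translation invariance ties each diagonal entry of the Jacobian to the rest of its row. For $n$ particles on a line with $|E|$ interacting pairs, the Jacobians span at most $|E|+1$ of the required $2|E|+n$ dimensions, however complicated the forces are.

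This raises a question about the motivating example itself: *are the positions of interacting objects their sparsest coordinates?* Take three equal masses joined in a chain by two nonlinear springs. The graph of the positions has seven edges, counting self-loops. The coordinates
$$z_1+z_2+z_3,\qquad z_2-z_1,\qquad 2z_3-z_1-z_2$$
give a model of the same data with five. The cause is that the middle particle separates the chain. We show that networks without such separators behave differently.

**Contributions:**

1. Families of mechanical systems, including all chains, for which every sparsest model is entangled (Prop. 1).
2. An identifiability theorem for scalar positions, under a new graphical criterion and without sufficient variability (Thm. 2).
3. An extension to particles in any dimension and to unequal temperatures (Thm. 3).
4. A sharp threshold for random interaction networks (Cor. 2).

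Sec. 2 presents the model and the results, Sec. 3 discusses related work, and Sec. 4 checks the criterion on examples. The theorems are proved in App. A.

## 2 Mechanism Sparsity for Interacting Particles

### 2.1 A latent particle model

Let $\Gamma=(V,E)$ be a connected graph on $V=\{1,\dots,n\}$, with $n\ge2$. Write $N[x]$ for the set consisting of $x$ and its neighbours, and $\mathrm{Out}(x):=V\setminus N[x]$. Particle $i$ has position $z_i\in\mathbb R^D$, mass $m_i>0$ and noise level $\sigma_i>0$. The energy is $U(z)=\sum_{e=ij\in E}U_e(z_i-z_j)$. For $2\le t\le T$,
$$Z_i^t=Z_i^{t-1}+\rho\,(Z_i^{t-1}-Z_i^{t-2})-m_i^{-1}\nabla_iU(Z^{t-1})+\sigma_i\varepsilon_i^t, \tag{1}$$
where $T\geq2$ and the $\varepsilon_i^t$ are independent standard Gaussian vectors. The cases $\rho=0$ and $\rho=1$ describe overdamped and frictionless motion. The system starts at rest, $Z^0:=Z^1$, from independent Gaussians $Z^1_i$ whose covariances are a common positive multiple of $\sigma_i^2I$.

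We observe $X^t$, which is $\mathbf f(Z^t)$ plus independent Gaussian noise. The unknown map $\mathbf f$ is a $C^1$ diffeomorphism from $\mathbb R^{nD}$ onto a closed submanifold of $\mathbb R^{d_x}$.

The system is **in equilibrium** if the temperature $m_i\sigma_i^2$ is the same for all $i$. This is the usual fluctuation–dissipation relation, and it holds for equal masses with isotropic noise. Stationarity is not required.

**Assumption 1 (Anharmonic forces).** Each $U_e$ is $C^4$, and there is no nonzero symmetric matrix $C$ for which $r\mapsto\operatorname{tr}(C\nabla^2U_e(r))$ is affine.

For $D=1$ this says that $U_e$ is not a polynomial of degree at most three. For $D\ge2$ it holds for every non-quadratic $C^4$ central potential (App. A.1).

The ground-truth graph $G$ links two scalar coordinates when they belong to the same particle or to adjacent particles. Thus $\|G\|_0=D^2(n+2|E|)$. The Jacobians of the conditional mean in (1) lie in a space of dimension at most $1+|E|D(D+1)/2$, which is less than $\|G\|_0$. Hence *sufficient variability fails for every system of the form* (1).

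A learned model $\hat\theta=(\hat{\mathbf f},\hat p,\hat G)$ has a decoder of the same kind and the same observation noise. Its latent law is nonparametric. We only require positive continuous densities with $\hat p(\hat z^t\mid\hat z^{<t})=\prod_a\hat p(\hat z_a^t\mid\hat z^{<t})$, where factor $a$ ignores the past of coordinate $b$ whenever $\hat G_{ab}=0$. The model is **fitted** if it gives $X^{\le T}$ the true distribution.

Deconvolving the noise shows that a fitted model has the same decoder image as the truth (Khemakhem et al., 2020; Lachapelle et al., 2022, App. A.2). It also shows that the diffeomorphism $\mathbf v:=\hat{\mathbf f}^{-1}\circ\mathbf f$, applied at each time, carries the true latent law to the learned one.

### 2.2 Disentanglement up to the centre of mass

Let $\bar z:=\sum_im_iz_i/\sum_im_i$.

**Definition 1 (Disentanglement).** A fitted model is **disentangled up to the centre of mass** if its coordinates can be indexed by $(i,k)\in V\times\{1,\dots,D\}$ so that
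$$\mathbf v_{ik}(z)=h_{ik}\big(\langle\xi_{ik},\,z_i+(R-I)\bar z\rangle\big).$$
Here $R\in O(D)$, each $(\xi_{ik})_k$ is an orthonormal basis of $\mathbb R^D$, and each $h_{ik}$ is a diffeomorphism of $\mathbb R$. The model is **disentangled** if one can take $R=I$.

For $D=1$ there are just two possibilities, up to permutation and element-wise maps: the positions $z_i$, and the mirrored positions $z_i-2\bar z$.

### 2.3 Conditions for orthogonal identifiability

We regard vectors of $\mathbb R^{nD}$ as functions $V\to\mathbb R^D$, and write $\delta_i$ for the $i$th standard vector of $\mathbb R^V$. Let $p,q\in\mathbb R^V$ be the positive unit vectors with $p_i\propto m_i\sigma_i$ and $q_i\propto1/\sigma_i$. Equilibrium means $p=q$. Define
$$S(\phi):=\{ij\in E:\phi(i)/p_i\ne\phi(j)/p_j\},$$
and define $S'(\phi)$ in the same way with $q$ in place of $p$. The **graph of an orthonormal basis** $(\phi_a)$ is the binary matrix $H$ with
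$$H_{ab}=1\iff a=b\ \text{ or }\ S(\phi_a)\cap S'(\phi_b)\ne\emptyset. \tag{2}$$
The standard basis has graph $G$.

**Theorem 1 (Orthogonal identifiability).** *Suppose Assumption 1 holds. For every fitted model there are an orthonormal basis $(\phi_a)$ and diffeomorphisms $h_a$ of $\mathbb R$ such that*
$$\mathbf v_a(z)=h_a\Big(\sum_i\langle\phi_a(i),z_i\rangle/\sigma_i\Big)\qquad\text{and}\qquad H\subset\hat G.$$
*Conversely, every orthonormal basis arises from a fitted model with $\hat G=H$.*

The problem is therefore to minimize $\|H\|_0$ over orthonormal bases. In equilibrium, Def. 1 corresponds, up to signs, to the bases
$$\phi_{ik}=\delta_i\otimes\xi_{ik}+p\otimes p_i(R^\top-I)\xi_{ik}. \tag{3}$$
The second term changes $\phi_{ik}/p$ by a constant, so all these bases have graph $G$. Sparsity cannot determine $R$ in equilibrium.

### 2.4 When sparsity entangles

A *unit interval graph* is a graph whose vertices can be numbered so that $ij\in E$ and $i\le k<l\le j$ imply $kl\in E$. Chains with interactions of any fixed range are examples.

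**Proposition 1 (Jacobi coordinates can be sparser).** *Suppose Assumption 1 holds and the system is in equilibrium. Let $\Gamma$ be a unit interval graph, or a complete graph on $n\ge4$ vertices minus a perfect matching. Then no sparsest fitted model is disentangled, even up to the centre of mass.*

*Proof.* By Thm. 1 it suffices to find a basis with $\|H\|_0<\|G\|_0$. Let $g_1\equiv1$. For $k\ge2$, let $g_k$ equal $-1/(m_1+\dots+m_{k-1})$ before $k$, $1/m_k$ at $k$, and $0$ after $k$. Since $p_i^2\propto m_i$, the entry-wise products $pg_k$ are orthogonal. Normalize them and tensor with the standard basis of $\mathbb R^D$. This gives the classical Jacobi coordinates.

The function $g_1$ varies on no edge, and $g_k$ varies on an edge $ij$ with $i<j$ only if $i\le k\le j$. For a unit interval graph, $H$ is thus contained in $G$ with the links between particle 1 and its neighbours removed. For the second graph, $H$ links at most $\binom{n-1}2$ unordered pairs of distinct indices $k,l$, whereas $|E|=\binom n2-\frac n2>\binom{n-1}2$. ∎

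For $D=1$, the graphical criterion of Lachapelle et al. (2022) says that no set $N[x]$ contains another. The second family satisfies it, so a different criterion is needed.

### 2.5 Identifiability of positions via mechanism sparsity

Recall that a graph is $k$-connected if it has more than $k$ vertices and stays connected whenever fewer than $k$ are deleted.

**Definition 2 (Graphical criterion).** $\Gamma$ satisfies the **$(k,\ell)$-criterion** if, for every $x\in V$, the graph induced on $\mathrm{Out}(x)$ is $k$-connected and every neighbour of $x$ has at least $\ell$ neighbours in $\mathrm{Out}(x)$.

**Theorem 2 (Scalar positions).** *Let $D=1$, let the system be in equilibrium, and let $\hat\theta$ be fitted. Assume:*

1. **[Anharmonic forces]** *Assumption 1 holds.*
2. **[Sparsity]** $\|\hat G\|_0\le\|G\|_0$.
3. **[Graphical criterion]** *$\Gamma$ satisfies the $(2,2)$-criterion.*

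*Then $\hat G$ equals $G$ up to relabelling, and $\hat\theta$ is disentangled up to the centre of mass.*

**Theorem 3 (Particles in any dimension).** *Let $D\ge1$ and $n\ge3D^2(2D+1)+2$, and let $\hat\theta$ be fitted. Assume conditions 1 and 2 of Thm. 2, and:*

3. **[Graphical criterion]** *$\Gamma$ satisfies the $(3,4)$-criterion.*
4. **[Noise]** *The system is in equilibrium, or $m_i^2\sigma_i^2\le\frac12\sum_jm_j^2\sigma_j^2$ for all $i$.*

*Then $\hat G$ equals $G$ up to relabelling, and $\hat\theta$ is disentangled up to the centre of mass. If the system is not in equilibrium, then $\hat\theta$ is disentangled.*

**Sparsity.** The true model is fitted, so every sparsest fitted model satisfies condition 2. Together with (3), the theorems describe the sparsest representations exactly. They make no genericity assumption on masses or potentials. The learner is not told that the dynamics are mechanical, nor which coordinates belong to the same particle.

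**Graphical criterion.** The criterion can be checked with $n$ connectivity computations. In Thm. 2 it cannot be lowered to $(1,1)$ (Sec. 4).

**Idea of the proof.** Under sufficient variability, every fitted graph contains a relabelled copy of $G$. Prop. 1 shows that this is false here, so we compare edge counts directly. We spread each learned coordinate over the particles, with weights given by the squared entries of the basis. An exact identity then writes $\|H\|_0-\|G\|_0$ as a sum of terms attached to particles (Lemma 2). The criterion bounds these terms from below (Lemma 3).

### 2.6 Actions as external forces

Suppose an observed action $A^{t-1}\in\mathbb R^D$ is added to the force on one unknown particle $x$. The true action graph has $D$ edges. A fitted model must now match the data for every action sequence, and the sparsity condition counts edges of both kinds.

**Corollary 1.** *Under the assumptions of Thm. 2 or Thm. 3, such a model is disentangled.*

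*Proof.* Setting the actions to zero shows that the learned temporal graph has at least $\|G\|_0$ edges. The $k$th action coordinate affects every $a$ with $\phi_a(x)_k\neq0$. It therefore has at least one child, and exactly one only if $\pm\delta_x\otimes e_k$ is a basis vector. Sparsity forces equality in both bounds, so the theorems apply. In equilibrium, a vector (3) is supported on one particle only if $R^\top\xi_{ik}=\xi_{ik}$, because $n\geq3$. Hence $R$ fixes every $e_k$. ∎

## 3 Related work

The closest works are Lachapelle et al. (2022) and its extensions to arbitrary graphs and nonparametric transitions (Lachapelle and Lacoste-Julien, 2022; Lachapelle et al., 2026). Their temporal sparsity theorems rest on spanning assumptions that (1) violates. Baumgartner et al. (2026) apply mechanism sparsity to physical systems. They identify system parameters from observed states, and also assume sufficient variability. Lang et al. (2024) recover the network and the interaction kernel of a particle system whose positions are observed.

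Results that use conditional independence without sparsity (Khemakhem et al., 2020; Yao et al., 2022) cannot separate the particles, since every orthonormal basis gives a fitted model. The reduction to an orthogonal map in Thm. 1 uses standard tools: the differencing argument of Khemakhem et al. and the theorem of Cramér (1936).

Sparsity of the mixing function is a related principle (Zheng et al., 2022). Ng et al. (2023) and Zheng et al. (2026) also minimize a support size over rotations. There the rotation acts on one side of a matrix, and the latter work assumes that the nonzero entries in each row of the Jacobian are linearly independent functions. Here the rotation acts on both sides, and the difficulty comes from dependencies among the entries.

The $(1,1)$-criterion is essentially the absence of a star cutset in the sense of Chvátal (1985). Our theorems resemble the result of Whitney (1932) that a 3-connected graph is determined by its cycle structure. In our setting the competing coordinates need not be the vertices of any particle system.

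## 4 Examples

**Lattices.** Large periodic square and cubic lattices satisfy the $(2,3)$- and $(3,5)$-criteria, respectively. The neighbour counts are immediate. The set $\mathrm{Out}(x)$ is covered by the unit squares, or cubes, that avoid $N[x]$, and these cells are linked through common sides, or faces. Squares are 2-connected and cubes are 3-connected. Gluing $k$-connected graphs along at least $k$ vertices preserves $k$-connectivity. So Thm. 2 applies to the vertical displacements of a membrane, while Prop. 1 applies to those of a string.

**Random networks.** We use a sufficient condition in terms of expansion.

**Proposition 2.** *Let $k\geq1$. Suppose any two vertices have at most $s$ common neighbours, and every set $Y$ with $|Y|\le n/2$ has at least $(k+s+1)|Y|$ edges leaving it. Then $\Gamma$ satisfies the $(k,k)$-criterion.*

*Proof.* All degrees are at least $k+s+1$. A vertex other than $x$ has at most $s+1$ neighbours in $N[x]$, hence at least $k$ in $\mathrm{Out}(x)$. In particular $|\mathrm{Out}(x)|>k$. Suppose that deleting fewer than $k$ vertices disconnects $\mathrm{Out}(x)$. The smallest component $Y$ then has at most $(s+k-1)|Y|$ edges leaving it in $\Gamma$, a contradiction. ∎

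**Corollary 2 (Sharp threshold).** *Fix $D$ and $c>0$, and let each pair of particles interact independently with probability $c\log n/n$. With probability tending to one, the following holds for all equilibrium systems on $\Gamma$ that satisfy Assumption 1. If $c>1$, every fitted model at least as sparse as the truth is disentangled up to the centre of mass. If $c<1$, some such model is not.*

*Proof.* Let $c>1$. The expected number of pairs with three common neighbours is $O(\log^6n/n)$. By the Chernoff bound, the probability that some set of size $j\le n/2$ has fewer than $7j$ edges leaving it is at most
$$\big[(en/j)\,(ec\log n)^7\,n^{-c(1-j/n)}\big]^j.$$
The bracket tends to zero uniformly in $j$. To see this, fix $\epsilon>0$ with $c(1-\epsilon)>1$, and treat $j\le\epsilon n$ and $j>\epsilon n$ separately. Now apply Prop. 2 with $s=2$ and $k=4$, and then Thm. 3.

If $c<1$, then with probability tending to one $\Gamma$ has two isolated vertices $i,j$ (Erdős and Rényi, 1959). Rotating $z_i/\sigma_i$ and $z_j/\sigma_j$ into each other entangles them without changing the graph. ∎

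**Violating the criterion.** Let $D=1$, assume equilibrium, and let $\Gamma$ be the complement of the cycle $1,2,\dots,n$, with $n\ge5$. It satisfies the $(1,1)$-criterion. Take the constant function, the centred indicator of vertex 2, and a nonzero function of mean zero supported on $\{1,3\}$, with means weighted by mass. Multiplied by $p$, these are orthogonal, and the last two vary on disjoint sets of edges. Any orthonormal completion is entangled and links at most $\binom{n-1}2-1=|E|$ pairs. So Thm. 2 fails under the $(1,1)$-criterion.

## 5 Conclusion

Pairwise forces exclude sufficient variability, and sparsity can then prefer collective coordinates to objects. A connectivity condition on the interaction network restores identifiability, with the centre of mass as the only new ambiguity. These results concern exact distributions. Our criteria are sufficient, and we have not characterized all networks for which positions are sparsest. We also do not know whether the $(2,2)$-criterion suffices in Thm. 3.

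## Appendix A. Theory

### A.1 A technical lemma

**Lemma 1.** *Under Assumption 1, suppose $c+\sum_{e=ij}\operatorname{tr}(C_e\nabla^2U_e(z_i-z_j))=0$ for all $z$, with each $C_e$ symmetric. Then every $C_e=0$, and $c=0$.*

*Proof.* Fix $e=ij$. Differentiate once in $z_i$ and once in $z_j$. Only the term of $e$ survives, so $\operatorname{tr}(C_e\nabla^2U_e)$ has zero Hessian and is affine. Hence $C_e=0$. ∎

**Central potentials.** Let $D\ge2$, and let $U_e$ be $C^4$ and $O(D)$-invariant. The symmetric matrices $C$ for which $\operatorname{tr}(C\nabla^2U_e)$ is affine form an $O(D)$-invariant subspace. For such $C$ the function is also even, hence constant. If the subspace is nonzero, it contains $I$ or all traceless symmetric matrices.

In the first case $\Delta U_e$ is constant, so the radial function $U_e$ is quadratic. In the second case the traceless part of $\nabla^2U_e$ equals its value at the origin, which is zero. Then $\nabla^2U_e=hI$, and $\partial_kh=\partial_l\partial_k\partial_lU_e=0$ for $l\ne k$. Again $U_e$ is quadratic.

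### A.2 Proof of orthogonal identifiability (Thm. 1)

For $e=ij$, put $u_e:=\delta_i/p_i-\delta_j/p_j$ and $u'_e:=\delta_i/q_i-\delta_j/q_j$. Use the coordinates $\tilde z_i=z_i/\sigma_i$. Given $\tilde Z^1=\tilde z$, the vector $\tilde Z^2$ has law $\mathcal N(\mu(\tilde z),I)$, where $\mu$ has Jacobian
$$J=I-\beta\sum_{e=ij}u_e{u'_e}^\top\otimes\nabla^2U_e(z_i-z_j) \tag{4}$$
for a constant $\beta>0$. If $\langle\phi,\mu\rangle$ is constant, then $\phi^\top J\phi\equiv0$, and Lemma 1 gives $\phi=0$. So the differences of values of $\mu$ span $\mathbb R^{nD}$.

**Additivity.** Let $\mathbf w$ be the diffeomorphism taking $\hat z$ to $\tilde z$. By change of variables and continuity,
$$\hat p(\hat z^2\mid\hat z^1)=\mathcal N\big(\mathbf w(\hat z^2);\mu(\mathbf w(\hat z^1)),I\big)\,|\det\nabla\mathbf w(\hat z^2)|.$$
The left side is a product over coordinates. Take logarithms and subtract the identities for two values of $\hat z^1$, with means $\mu$ and $\mu'$. This shows that $\langle\mu-\mu',\mathbf w\rangle$ is a sum of functions of one variable. These differences span, so $\mathbf w(\hat z)=\sum_aw_a(\hat z_a)$ for $C^1$ curves $w_a$.

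**Orthogonality.** Given $\hat z^1$, the vectors $w_a(\hat Z^2_a)$ are independent and their sum is Gaussian. Cramér's theorem states that independent real summands of a Gaussian variable are Gaussian, possibly degenerate. Applied to all linear projections, it shows that each $w_a(\hat Z_a^2)$ is Gaussian.

A $C^1$ curve has zero area, so this Gaussian is supported on a line. Since $\hat Z^2_a$ has positive density, the whole curve lies in that line. Let $\phi_a$ be its unit direction. Adding covariances gives $\sum_as_a^2\phi_a\phi_a^\top=I$ for some scalars $s_a$. There are $nD$ terms, so the $\phi_a$ are orthonormal. Thus $\langle\phi_a,\mathbf w(\hat z)\rangle$ depends only on $\hat z_a$. As $\mathbf w$ is a diffeomorphism, this gives the stated form of $\mathbf v$.

**The graph.** If $\hat G_{ab}=0$, then $\phi_a^\top J\phi_b\equiv0$. By (4) and Lemma 1, this forces $a\ne b$. It also forces the symmetric part of
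$$\big(\phi_a(i)/p_i-\phi_a(j)/p_j\big)\big(\phi_b(i)/q_i-\phi_b(j)/q_j\big)^\top$$
to vanish for each edge $ij$. One of the two factors is then zero, so $H_{ab}=0$.

Conversely, the coordinates of $\tilde Z^t$ in any orthonormal basis are independent Gaussians given the past. At every lag, the Jacobian of their mean is supported on $H$, because the terms in $\rho$ only add multiples of $I$. ∎

### A.3 Central lemmas for Thms. 2 and 3

Fix an orthonormal basis $(\phi_a)$ with graph $H$. Put $g_a:=\phi_a/p$ and $S_a:=S(\phi_a)$. Let $V_a$ be the set of endpoints of edges in $S_a$. The **blocks** of $a$ are the connected components of $(V_a,S_a)$. Let $r_a$ be $|V_a|$ minus the number of blocks, and let $\mathrm{Pa}(a):=\{b:H_{ab}=1\}$. Define
$$F_a:=\operatorname{span}\{\phi_b:b\in\mathrm{Pa}(a)\},\qquad W_a:=\operatorname{span}\{u'_e\otimes\xi:e\in S_a,\ \xi\in\mathbb R^D\}.$$
The space $W_a$ has dimension $Dr_a$. It consists of the functions $w$ supported on $V_a$ with $\sum_{i\in K}q_iw(i)=0$ for every block $K$. Since $\langle\phi_b,u'_e\otimes\xi\rangle=0$ unless $e\in S'(\phi_b)$, we have $W_a\subset F_a$. Set
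$$\lambda_a:=\dim F_a-\dim W_a\ge0,\qquad\gamma_{ax}:=r_a-|V_a\cap N[x]|=\sum_{\text{blocks }K}\big(|K\cap\mathrm{Out}(x)|-1\big). \tag{5}$$
Note that $\lambda_a\ge1$ whenever $\phi_a\notin W_a$.

Let $\zeta_a:=\sum_ip_i\phi_a(i)$. Given $R\in O(D)$, define
$$\psi_a:=\phi_a+p\otimes(R-I)\zeta_a.$$
This transformation applies $R$ on $p\otimes\mathbb R^D$ and fixes the orthogonal complement. So $(\psi_a)$ is orthonormal, and $S(\psi_a)=S_a$. Call $a$ **pure at $x$** if $\psi_a$ is supported on $\{x\}$, and let $j_x\le D$ count such indices. If every index is pure, then $(\phi_a)$ has the form (3). The weights $P_{ax}:=|\psi_a(x)|^2$ satisfy $\sum_xP_{ax}=1$ and $\sum_aP_{ax}=D$.

**Lemma 2 (Counting identity).** *For every $R$,*
$$\|H\|_0-\|G\|_0=\sum_{x\in V}\Big[D(\eta_x-D)+\sum_aP_{ax}(\lambda_a+D\gamma_{ax})\Big], \tag{6}$$
*where*
$$\eta_x:=\sum_{a:\,x\in V_a}\frac{\big|\sum_{y\in N[x]}p_y\psi_a(y)\big|^2}{\sum_{y\in N[x]}p_y^2}.$$
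*Moreover, $\eta_x\ge j_y$ for every $y\in N[x]$.*

*Proof.* We have $\|H\|_0=\sum_a(\lambda_a+Dr_a)$. Substitute $r_a=\sum_yP_{ay}(\gamma_{ay}+|V_a\cap N[y]|)$ and use the symmetry of adjacency:
$$\|H\|_0=\sum_{a,y}P_{ay}(\lambda_a+D\gamma_{ay})+D\sum_x\ \sum_{a:\,x\in V_a}\ \sum_{y\in N[x]}P_{ay}.$$
Let $M_x:=\operatorname{span}\{\psi_a:x\in V_a\}$, and let $L_x$ be the space of functions supported on $N[x]$. The inner double sum is $\operatorname{tr}(\Pi_{M_x}\Pi_{L_x})$, where $\Pi$ denotes orthogonal projection.

The subspace $L_x^0:=\operatorname{span}\{u_e\otimes\xi:e\ni x\}$ of $L_x$ has dimension $D\deg x$. It lies in $M_x$, because it is orthogonal to every $\psi_a$ with $x\notin V_a$. Its orthogonal complement in $L_x$ is $(p1_{N[x]})\otimes\mathbb R^D$. Hence the trace equals $D\deg x+\eta_x$. Subtracting $\|G\|_0=D^2\sum_x(\deg x+1)$ gives (6).

If $a$ is pure at $y\in N[x]$, then $x\in V_a=N[y]$, so $\psi_a\in M_x\cap L_x$. The span of these $j_y$ vectors meets $L_x^0$ only in zero. The trace is at least $\dim(M_x\cap L_x)\ge D\deg x+j_y$. ∎

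Call $a$ **simple at $v$** if $g_a=c+\alpha1_{\{v\}}$ for some $c,\alpha\in\mathbb R^D$. A constant $g_a$ is assigned to one arbitrary vertex. For a simple index put $\omega_a:=p_v^2\alpha$, so that $\zeta_a=c+\omega_a$. Then
$$\psi_a/p=(R\zeta_a-\omega_a)+\alpha1_{\{v\}}. \tag{7}$$
If $a$ and $b$ are simple at different vertices, expanding $\langle\phi_a,\phi_b\rangle=0$ gives
$$\langle\zeta_a,\zeta_b\rangle=\langle\omega_a,\omega_b\rangle. \tag{8}$$

**Lemma 3 (Cuts).** *Let $\Gamma$ satisfy the $(k,\ell)$-criterion with $k,\ell\ge2$.*

1. *For all $a$ and $x$ we have $\gamma_{ax}\ge-1$, and $\gamma_{ax}\ge0$ if $x\notin V_a$.*
2. *If $a$ is not simple, then $\gamma_{ax}\ge\min(k-1,\ell-2)$. This bound increases by one if $x\notin V_a$.*
3. *If $a$ is not simple and $\gamma_{ax}=0$, then $g_a=c+\alpha1_Y$ with $\alpha\ne0$. There are exactly two blocks, both meet $Y$, and some vertex lies outside $V_a\cup Y$.*

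*Proof.* (1) A negative term in (5) comes from a block $K\subset N[x]$. Such a block contains $x$. Indeed, if $g_a$ differs at two neighbours of $x$, then one of these values differs from $g_a(x)$. So at most one term is negative, and none is if $x\notin V_a$.

(2) Suppose first that $g_a$ differs at two vertices of $\mathrm{Out}(x)$. By Menger's theorem, they are joined within $\mathrm{Out}(x)$ by $k$ internally disjoint paths. Choose one edge of $S_a$ on each path. These edges form a forest, since only the two ends of the paths can meet more than one of them. A block containing $j\ge1$ of them has at least $j+1$ vertices in $\mathrm{Out}(x)$. So the nonnegative terms of (5) sum to at least $k$.

Otherwise $g_a\equiv c$ on $\mathrm{Out}(x)$. As $a$ is not simple, some neighbour $y$ of $x$ has $g_a(y)\ne c$. The block of any such $y$ has at least $\ell$ vertices in $\mathrm{Out}(x)$, and contributes at least $\ell-1$. In both cases, the count of negative terms in (1) finishes the argument.

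(3) We must be in the second case of (2), and the block $K_0$ of $x$ must exist and lie in $N[x]$. A neighbour $y$ of $x$ with $g_a(y)\ne g_a(x)$ belongs to $K_0$, so $g_a(y)=c$. At least one such neighbour exists. Hence $g_a$ takes exactly two values, $c$ and $g_a(x)$, the latter on a set $Y\subset N[x]$.

Every block meets $Y$. A block other than $K_0$ therefore contains a vertex of $Y\setminus\{x\}$, and so at least two vertices of $\mathrm{Out}(x)$. Since $\gamma_{ax}=0$, there is exactly one such block, and it contains exactly two. Finally, $|\mathrm{Out}(x)|\ge3$ leaves a vertex outside $V_a\cup Y$. ∎

### A.4 Proof of Thm. 2

By Thm. 1, it suffices to show that $\|H\|_0>\|G\|_0$ unless the basis has the form (3). Take $R=1$ except in Step 2. As $D=1$, identity (6) reads
$$\|H\|_0-\|G\|_0=\sum_x\eta_x+\sum_a\tau_a,\qquad\tau_a:=\sum_xP_{ax}(\lambda_a+\gamma_{ax}-1). \tag{9}$$
Since $p=q$, a function $pg$ lies in $W_a$ exactly when $g$ vanishes off $V_a$ and has mean zero on each block. All means are weighted by mass.

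Call $a$ a **peak** if it is simple and $g_a$ is not constant. A peak at $v$ has $V_a=N[v]$ and $r_a=\deg v$. The criterion implies that all degrees are at least three.

**Step 1: only peaks can contribute negatively.** Suppose $a$ is simple or is as in Lemma 3(3). Then $g_a=c+\alpha1_Y$, with some vertex outside $V_a\cup Y$. If $\phi_a\in W_a$, then $c=0$, and the condition on means gives $\alpha=0$, which is absurd. So $\lambda_a\ge1$.

Call a peak **tight** if $\lambda_a=1$. By Lemma 3, and since $\gamma_{ax}=0$ when $g_a$ is constant, we have $\lambda_a+\gamma_{ax}\ge1$ for all $x$ unless $a$ is a tight peak. Thus $\tau_a\ge-1$ for tight peaks, and $\tau_a\ge0$ for all other indices.

**Step 2: peaks occur at three or more vertices.** By (8), the ratios $\zeta_a/\omega_a$ of two peaks at different vertices have product one. With three vertices available, all these ratios equal a common sign. Take $R$ to be that sign. By (7), every peak is pure.

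Let $Y$ be the set of vertices carrying peaks, so there are $|Y|$ peaks. Lemma 2 gives $\eta_x\ge1$ on $N[Y]:=\bigcup_{y\in Y}N[y]$. So (9) is at least $|N[Y]|-|Y|$. Since $\Gamma$ is connected, this is positive unless $Y=V$. In that case the basis has the form (3).

**Step 3: peaks occur at no more than two vertices, and one peak is tight.** Two peaks at the same vertex $v$ would span $\delta_v$ and $p$. Neither would be tight, since this plane meets $W_a$ only in zero. Moreover, no peak at another vertex is orthogonal to this plane. So no vertex carries two peaks, and there are at most two peaks in all.

*Claim. If $a$ is a tight peak and $b\in\mathrm{Pa}(a)$ is not a peak, then $\tau_b\ge1$.*

Write $g_a=c+\alpha1_{\{v\}}$. Since $S_a\cap S_b\neq\emptyset$, the index $b$ is not simple, $v\in V_b$, and $\phi_a\in F_b$. We show that $\lambda_b+\gamma_{bx}\ge2$ for every $x$. As $\gamma_{bx}\ge0$, only two cases need attention.

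- Suppose $\lambda_b=0$, so that $\phi_a\in W_b$. Then $g_a$ has mean zero, so $c\ne0$ and $V_b=V$. A block missing $v$ would have mean $c$, so $V$ is the only block. Hence $\gamma_{bx}=|\mathrm{Out}(x)|-1\ge2$.
- Suppose $\lambda_b=1$ and $\gamma_{bx}=0$. Write $g_b=c'+\alpha'1_Y$ as in Lemma 3(3). By Step 1, $F_b=W_b\oplus\mathbb R\phi_b$, so $\phi_a-s\phi_b\in W_b$ for some $s$. Evaluating outside $V_b\cup Y$ gives $c=sc'$. Thus $\alpha1_{\{v\}}-s\alpha'1_Y$ has mean zero on both blocks. The block missing $v$ gives $s=0$, and the other then gives $\alpha=0$. So this case cannot occur.

This proves the claim. A tight peak at $v$ has $\deg v\ge3$ parents besides itself. If there is only one tight peak, at least two of these parents are not peaks, so (9) is at least $2-1$.

Now let $a,a'$ be tight peaks at $v,v'$. If $\mathrm{Pa}(a)\cup\mathrm{Pa}(a')$ contains three indices that are not peaks, then (9) is at least $3-2$. Otherwise this union has at most four elements, so $\mathrm{Pa}(a)=\mathrm{Pa}(a')$. Then $v'$ is adjacent to $v$, and
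$$W_{a'}\subset F_a=W_a\oplus\mathbb R\phi_a.$$
Every $w\in F_a$ has $w/p$ constant on $\mathrm{Out}(v)$. But $v'$ has a neighbour $y\in\mathrm{Out}(v)$, and $u_{v'y}\in W_{a'}$ is nonzero at exactly one vertex of $\mathrm{Out}(v)$. This is a contradiction.

**Step 4: there is no tight peak.** All terms in (9) are now nonnegative, including the summands of each $\tau_a$. It suffices to find one positive term. Choose a vertex $x$, a neighbour $y$ of $x$, and a neighbour $y'\in\mathrm{Out}(x)$ of $y$. The vectors $p1_{N[x]}$ and $u_{yy'}$ are not orthogonal, so some $\phi_a$ is orthogonal to neither. In particular, $g_a$ is not constant.

If $x\in V_a$, then $\eta_x>0$. Otherwise $g_a$ is a nonzero constant on $N[x]$, so $P_{ax}>0$ and $\phi_a\notin W_a$. If $a$ is not simple, then $\lambda_a\ge1$ and $\gamma_{ax}\ge1$ by Lemma 3(2). If $a$ is a peak, then $\lambda_a\ge2$ and $\gamma_{ax}\ge0$ by Lemma 3(1). Either way, $\tau_a>0$. ∎

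### A.5 Proof of Thm. 3

By Thm. 1, we have an orthonormal basis with $\|H\|_0\le\|G\|_0$.

**Step 1: choosing $R$.** Equip $\mathbb R^{2D}$ with the bilinear form
$$B\big((\zeta,\omega),(\zeta',\omega')\big):=\langle\zeta,\zeta'\rangle-\langle\omega,\omega'\rangle.$$
Let $\Lambda_v$ be the span of the vectors $(\zeta_a,\omega_a)$ with $a$ simple at $v$. By (8), these spaces are pairwise $B$-orthogonal.

Call $v$ *irregular* if $B(w,w)\ne0$ for some $w\in\Lambda_v$. Choosing one such vector at each irregular vertex gives a linearly independent family. So there are at most $2D$ irregular vertices.

On the sum of the remaining spaces $\Lambda_v$ we have $|\zeta|=|\omega|$. There, $\zeta\mapsto\omega$ is a well-defined linear isometry. Extend it to $R\in O(D)$. By (7), every index that is simple at a vertex which is not irregular is pure.

Call an index *exceptional* if it is simple but not pure. The corresponding $\phi_a$ lie in the span of $p\otimes\mathbb R^D$ and the functions supported on irregular vertices. Their number $\nu$ is therefore at most $D(2D+1)$.

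**Step 2: if $a$ is pure at $x$, then $\lambda_a\ge j_x$.** Here $S_a$ consists of all edges at $x$. Let $b$ be pure at $x$, with $\psi_b=\delta_x\otimes\xi$ and $|\xi|=1$. Then
$$\phi_b=\delta_x\otimes\xi+p\otimes c_b,\qquad c_b:=p_x(R^\top-I)\xi.$$
Put $\vartheta_i:=p_i/q_i>0$. If $b\notin\mathrm{Pa}(a)$, then $\phi_b/q$ is constant on $N[x]$. For a neighbour $i$ of $x$, this means
$$\xi/q_x=(\vartheta_i-\vartheta_x)c_b.$$
This is impossible in equilibrium. In general, take the inner product with $\xi$ and use $0\le-\langle c_b,\xi\rangle\le2p_x$. We get $1/q_x<2p_x\vartheta_x$, that is, $p_x^2>1/2$. Out of equilibrium, condition 4 excludes this.

So all $j_x$ of these vectors $\phi_b$ lie in $F_a$. Their span meets $W_a$ only in zero. Indeed, if $\delta_x\otimes\xi+p\otimes c\in W_a$, then evaluation on $\mathrm{Out}(x)$ gives $c=0$, and the block sum gives $\xi=0$. Hence $\lambda_a\ge j_x$.

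**Step 3: every index is pure.** Consider the bracket of (6) at $x$.

- Lemma 2 gives $\eta_x\ge j_x$.
- The indices pure at $x$ have total weight $j_x$, and satisfy $\lambda_a+D\gamma_{ax}\ge j_x-D$.
- The indices that are not pure have total weight $D-j_x$. By Lemma 3, they satisfy $\lambda_a+D\gamma_{ax}\ge2D$ if they are not simple, and $\lambda_a+D\gamma_{ax}\ge-D$ if they are exceptional.

Since $D(j-D)+j(j-D)+2D(D-j)=(D-j)^2$, summing over $x$ gives
$$\|H\|_0-\|G\|_0\ge\sum_x(D-j_x)^2-3D\nu. \tag{10}$$
Suppose $a$ is exceptional at $v$. By (7), $\psi_a(x)\ne0$ for every $x\ne v$. Orthogonality then forces $j_x<D$ for every $x\ne v$. The right side of (10) is at least $n-1-3D^2(2D+1)>0$, a contradiction.

So $\nu=0$, and (10) gives $j_x=D$ for all $x$. The basis has the form (3). In equilibrium, the model is therefore disentangled up to the centre of mass.

**Step 4: out of equilibrium, $R=I$.** Identity (6) now gives $0\ge\sum_a(\lambda_a-D)$. By Step 2, $\lambda_a=D$ for all $a$. So if $a$ is pure at $x$, the space $F_a$ is spanned by $W_a$ and the $\phi_b$ with $b$ pure at $x$. Every $w\in F_a$ therefore has $w/p$ constant on $\mathrm{Out}(x)$.

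Since $\vartheta$ is not constant and $\Gamma$ is connected, some edge $xi$ has $\vartheta_x\ne\vartheta_i$. Take $a$ pure at $x$, and take $v\in\mathrm{Out}(x)$. If $R\ne I$, some $b$ pure at $v$ has $c_b\ne0$. The function $\phi_b/q$ takes the distinct values $\vartheta_xc_b$ and $\vartheta_ic_b$ at $x$ and $i$, so $\phi_b\in F_a$. But $\phi_b/p$ is not constant on $\mathrm{Out}(x)$. Hence $R=I$, and the model is disentangled.

In both cases $H$ is a relabelling of $G$. Since $H\subset\hat G$ and $\|\hat G\|_0\le\|G\|_0$, we have $\hat G=H$. ∎
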